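# Sliding, Scattering and Selection: The Small-Step Limit of SGD on Nonsmooth Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limit of Stochastic Gradient Descent (SGD), as the step size tends to zero, on generic piecewise analytic losses in any dimension. The class includes deep ReLU networks after an arbitrarily small random perturbation. The subgradient flow of such a loss can have a continuum of solutions from one point. We prove that the SGD path nevertheless converges in law. The limit is supported on finitely many curves, namely all the curves of steepest descent, and each of them ends at a local minimum. The probability of a curve is a product of scattering probabilities of random walks with piecewise constant drift. With one hidden layer and a generic starting point the limit is deterministic, while nested kinks can make it random on an open set of starting points. The additive noise needs only zero mean and a positive density, so both heavy and light tails are covered.

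## 1. Introduction

Training with a small step size is commonly analyzed by replacing SGD with the gradient flow. For a loss with kinks, the flow becomes a differential inclusion, and every limit point of SGD solves it (Benaïm et al., 2005; Davis et al., 2020; Bianchi et al., 2022). However, the inclusion may have many solutions, leading to different minima. These results do not say whether SGD has a limit, which solutions it follows, or which minimum it reaches.

We answer these questions for the sequence
$$x_k^\varepsilon=x_{k-1}^\varepsilon-\varepsilon\nabla f_{i_k}(x_{k-1}^\varepsilon)+\varepsilon\xi_k,\qquad x_0^\varepsilon=x\in\mathbb R^d. \tag{1}$$
The loss is $f=\frac1M\sum_{i=1}^M f_i$. The indices $i_k$ are uniform, the vectors $\xi_k$ are identically distributed, and all these variables are independent. We write $X^\varepsilon(t)$ for the linear interpolation with $X^\varepsilon(k\varepsilon)=x_k^\varepsilon$.

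Our starting point is the work of Dudukalov et al. (2025), who treat $d=M=1$. They start SGD within $o(\varepsilon)$ of a sharp maximum and express the probability of falling to either side through a *runaway random walk*. They point out that the multidimensional problem is substantially harder. Their initial condition may look exceptional, but in higher dimensions SGD produces such conditions by itself. A sharp valley collects an open set of starting points into a layer of width $O(\varepsilon)$. If the valley then turns into a ridge, a few individual steps decide the outcome of the whole run.

We first solve the local problem. In any dimension, the runaway random walk at a nondegenerate kink has an asymptotic velocity, and the possible velocities are the local minimizers of an explicit function. The law of this velocity converges as the starting point recedes along an incoming valley (Theorem 2.2).

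We then solve the global problem. The SGD path converges in law to a random branch of a finite tree, and this determines the probability of reaching each minimum (Theorem 2.4). The required regularity holds for almost every perturbation of any loss in our class (Theorem 2.5).

In a broader context, these results concern selection by vanishing noise among the solutions of an ill-posed differential equation. That theory is well developed in dimension one (Bafico and Baldi, 1982). The multidimensional results known to us treat one singular point, one hypersurface, or special drifts. Here the singular set is a stratified space, which the path may enter and leave repeatedly.

Section 2 states the results and Section 3 discusses related work. All proofs not given there are in Appendices A–D.

## 2. Main Results

### 2.1. Losses with Kinks

A *fan* is a finite partition of a Euclidean space into relatively open convex polyhedral cones that contains the relatively open faces of each of its cones. We use two conditions.

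**[A]** There is a partition of $\mathbb R^d$ into connected sets, called *strata*, with the following property. For every $p$ there are a fan, a ball $B$ centered at $0$, and a homeomorphism $\Phi_p(z)=p+z+O(|z|^2)$ of $B$ onto a neighborhood $U_p$ of $p$, such that:

- the strata $\tau$ meeting $U_p$ correspond bijectively to the cones $C_\tau$ of the fan, with $\tau\cap U_p=\Phi_p(C_\tau\cap B)$;
- on each $\overline{C_\tau}\cap B$, the maps $\Phi_p$ and $f_i\circ\Phi_p$ agree with maps that are real analytic on $B$.

**[H]** $\mathbb E|\xi_1|<\infty$, $\mathbb E\xi_1=0$, and $\xi_1$ has an almost everywhere positive density.

At a kink, the gradients in (1) are taken from one adjacent open stratum, chosen by a fixed measurable rule.

Networks built from ReLU, max-pooling, hinge losses and analytic operations have the form
$$z_j=G_j(x,z_1,|z_1|,\dots,z_{j-1},|z_{j-1}|)+b_j,\qquad f_i(x)=F_i(x,z_1,|z_1|,\dots,z_J,|z_J|). \tag{2}$$
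Here $G_j$ and $F_i$ are analytic, and there is one $z_j$ for each nonsmooth unit and each data point. The constants $b_j$ are offsets.

**Proposition 2.1.** *The losses (2) satisfy [A] for almost every $b\in\mathbb R^J$. If every $z_j$ is affine in $x$, they satisfy [A] for every $b$.*

Under [A], strata are analytic manifolds. Let $\sigma(p)$ be the stratum containing $p$, let $N_p$ be its normal space at $p$, and let $\Pi$ be the orthogonal projection onto $N_p$. The shape of the kink is described by the directional derivatives
$$g_p^i(z)=f_i'(p;z),\qquad g_p(z)=f'(p;z),\qquad z\in N_p,$$
which are piecewise linear.

Let $\nabla_\sigma f$ be the gradient of $f|_\sigma$, extended by continuity to $\overline\sigma$. Write $\sigma\lessdot\tau$ if $\sigma\subset\overline\tau$ and $\dim\tau=\dim\sigma+1$. In this case
$$\nabla_\tau f=\nabla_\sigma f+\kappa_{\sigma\tau}\,n_{\sigma\tau}\quad\text{on }\overline\sigma,$$
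where $n_{\sigma\tau}$ is the unit normal to $\sigma$ pointing into $\tau$. We call $\kappa_{\sigma\tau}$ a *slope*. A point $p\in\sigma$ is:

- *stable* if $\kappa_{\sigma\tau}(p)>0$ for all $\tau\gtrdot\sigma$, that is, if $g_p>0$ off the origin;
- *unstable* if these slopes are all nonzero and at least one is negative;
- *nondegenerate* if $\kappa_{\rho\tau}(p)\ne0$ for all $\rho\lessdot\tau$ with $p\in\overline\rho$.

Points of open strata are stable and nondegenerate.

A *trajectory* is a locally Lipschitz curve satisfying $\dot\gamma=-\nabla_{\sigma(\gamma)}f(\gamma)$ almost everywhere. It is a *curve of steepest descent* if also $g_{\gamma(t)}\geqslant0$ for almost every $t$. Equivalently, $-\dot\gamma(t)$ is a Fréchet subgradient of $f$ for almost every $t$.

### 2.2. Leaving a Kink

Let $p$ be nondegenerate. The *runaway random walk* (RRW) at $p$ is the chain in $N_p$ given by
$$Z_n=Z_{n-1}-\nabla g_p^{i_n}(Z_{n-1})+\Pi\xi_n. \tag{3}$$
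At the origin it uses the gradients $\Pi\nabla f_i(p)$.

An *outlet* of $p$ is a local minimizer of
$$v\mapsto g_p(v)+\tfrac12|v|^2,\qquad v\in N_p.$$
There are finitely many outlets. If $p$ is stable, the only outlet is $0$. Otherwise $0$ is not an outlet.

An *inlet* is a vector $e=n_{\sigma(p)\sigma}(p)$, where $\sigma(p)\lessdot\sigma$, such that $g_p(e)>0$ and $\kappa_{\sigma\tau}(p)>0$ for all $\tau\gtrdot\sigma$. It is the direction of a valley that descends to $p$.

**Theorem 2.2.** *Let [A] and [H] hold and let $p$ be nondegenerate.*

1. *From any starting point $z$, the ratio $Z_n/n$ converges almost surely to a random outlet $V$. Moreover, $u_v(z):=\mathbb P_z(V=v)>0$ for every outlet $v$.*
2. *For every inlet $e$ and every outlet $v$, the scattering probability*
$$\pi_p(e,v):=\lim_{R\to\infty}u_v(Re)$$
*exists and is positive.*

**Remark 2.3.** Consider the sharp maximum of Dudukalov et al. (2025), where $g(z)=-c_rz$ for $z\geqslant0$ and $g(z)=c_lz$ for $z<0$. The outlets are $c_r$ and $-c_l$, and (3) is an oscillating random walk (Kemperman, 1974). Let $S^+$ and $S^-$ be independent walks from $0$ with steps $\xi+c_r$ and $\xi-c_l$. Then
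$$u_{c_r}(z)=\mathbb P\Big(z+\min_{n\geqslant0}S_n^++\max_{n\geqslant0}S_n^-\geqslant0\Big).$$
Indeed, let $Z$ take the next unused step of $S^+$ when $Z\geqslant0$, and of $S^-$ otherwise. If $Z\to+\infty$, every step of $S^+$ is used, so $z+S_n^++\max S^-\geqslant0$ for all $n$. If $Z\to-\infty$, then likewise $z+\min S^++S_n^-<0$ for all $n$.

### 2.3. The Small-Step Limit

Each outlet $v$ of a nondegenerate point $p$ gives a trajectory that leaves $p$ with velocity $v-\nabla_{\sigma(p)}f(p)$ and runs through stable points of one stratum $\sigma$ (Lemma A.3). Follow it for as long as it stays in $\sigma$ and remains stable. We call the result a *segment*.

Starting with the segments from a nondegenerate point $x$, we build a tree. We allow a segment in $\sigma$ to end in three ways.

- **Collision.** In finite time it reaches a nondegenerate point of a stratum $\rho\lessdot\sigma$. Then $n_{\rho\sigma}$ is an inlet, because the relevant slopes are nonnegative and nonzero. We attach one segment for each outlet.
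- **Release.** In finite time it reaches a point of $\sigma$ where exactly one slope $\kappa_{\sigma\tau}$ vanishes, with nonzero time derivative. We attach the segment that continues in $\tau$ (Lemma A.3).
- **Rest.** It lasts forever and converges to a stable point of $\sigma$ that is a local minimum of $f|_\sigma$ with positive definite Hessian.

The pair $(f,x)$ is *regular* if $x$ is nondegenerate, only these endings occur, and the tree is finite.

Suppose a branch $\gamma$ leaves $x$ through the outlet $v_0$ and has collisions at $p_1,\dots,p_s$, with inlets $e_j$ and outlets $v_j$. Put
$$P(\gamma)=u_{v_0}(0)\prod_{j=1}^s\pi_{p_j}(e_j,v_j)>0,$$
where $u_{v_0}$ refers to the RRW at $x$.

**Theorem 2.4.** *Let [A] and [H] hold, let $f$ be coercive, and let $(f,x)$ be regular.*

1. *The branches are exactly the curves of steepest descent from $x$. As $\varepsilon\downarrow0$, the law of $X^\varepsilon$ on $C([0,\infty),\mathbb R^d)$ converges weakly to $\sum_\gamma P(\gamma)\delta_\gamma$.*
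2. *Each endpoint $\gamma(\infty)$ is a strict local minimum of $f$. Suppose that the integers $n_\varepsilon$ satisfy*
$$\varepsilon n_\varepsilon\to\infty,\qquad\varepsilon^2n_\varepsilon\to0,\qquad\varepsilon\max_{k\leqslant n_\varepsilon}|\xi_1+\dots+\xi_k|\overset{\mathrm p}{\longrightarrow}0. \tag{4}$$
*Then the law of $x^\varepsilon_{n_\varepsilon}$ converges weakly to $\sum_\gamma P(\gamma)\delta_{\gamma(\infty)}$.*

Condition (4) covers both time windows of Dudukalov et al. (2025), for infinite and for finite variance.

Regularity is typical. Enumerate the functions $\cos\langle k,\cdot\rangle$ and $\sin\langle k,\cdot\rangle$, $k\in\mathbb Q^d$, as $h_j$, with frequencies $k_j$. Fix weights $\lambda_j>0$, as small as desired, with $\sum_j\lambda_je^{|k_j|}<\infty$. Let
$$\varphi_c=\sum_jc_j\lambda_jh_j,$$
where the $c_j$ are independent and uniform on $(-1,1)$. Adding $\varphi_c$ to every $f_i$ preserves [A] and coercivity.

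**Theorem 2.5.** *Let [A] hold and let $f$ be coercive. For every $x$, the pair $(f+\varphi_c,x)$ is regular for almost every $c$.*

Whether the limit is random depends on how the kinks are composed.

**Corollary 2.6.** *Let [H] hold.*

1. *Suppose that each $G_j$ in (2) depends only on $x$, as for one hidden layer with an analytic loss, and that $f$ is coercive. For almost every $b$, every regular pair $(f+\varphi_c,x)$ with $x$ in an open stratum has a single branch. The limit is then deterministic.*
2. *Let*
$$f(s,y)=-2s+|y|-2(s+|y|)_++\tfrac12(s^2+y^2).$$
*From every starting point near $(-1,0)$, SGD reaches each of the minima $(4,1)$ and $(4,-1)$ with positive limiting probability.*

In this example the valley $\{y=0,\ s<0\}$ turns into a ridge at the origin. A solution of the Clarke inclusion may follow the ridge for any length of time. SGD selects the two solutions that leave it at once.

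## 3. Related work and discussion

**Differential inclusions.** Benaïm et al. (2005), Davis et al. (2020) and Bianchi et al. (2022) relate nonsmooth SGD to the Clarke inclusion, for classes of losses wider than [A]. They do not identify a limit when the inclusion has several solutions. Our Lemma A.1 is a simple case of their results, combined with the projection formula of Bolte et al. (2007). Borkar (2026) studies the limiting equation when the dynamics is discontinuous across a manifold.

**Avoidance of nonsmooth saddles.** Bianchi et al. (2024) and Davis et al. (2026) prove generic convergence to local minima under weak convexity or Clarke regularity. Both assumptions exclude sharp ridges. For decreasing steps, Li and Hu (2026) show that Gaussian and similar noises avoid a given point that is not limiting-critical, whereas bounded noise may fail to do so. Our Lemma A.6 uses the positive density in the same way as their Lemmas 3.4 and 3.5. These works do not determine the law of the path.

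**Zero-noise limits.** Pilipenko and Proske (2015) and Kulik and Pilipenko (2020) treat drifts that are singular on a hyperplane. Delarue and Maurelli (2019) and Pilipenko and Proske (2021) treat an isolated singular point, and Jourdain and Reygner (2014) treat order-based drifts. To our knowledge, convergence was not known for a generic class of stratified gradient fields in arbitrary dimension.

**Random walks in cones.** Deterministic motion along faces, interrupted by random scattering, is the picture developed by Malyshev (1993) for queueing networks. The induction over faces comes from the same school (Fayolle et al., 1995). For general networks even recurrence is hard to decide. The gradient structure makes stability a question of the signs of the slopes.

**Other tools.** The form (2) and the independence condition behind Proposition 2.1 follow Griewank and Walther (2016). The energy in Lemma A.2 is modeled on the monotonicity formula of Weiss (1999). The existence of scattering probabilities uses a Choquet–Deny argument, and Theorem 2.5 is a transversality argument of Kupka–Smale type.

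## 4. Conclusion

On a generic piecewise analytic loss, SGD has a small-step limit. It slides along stable kinks, scatters at finitely many points, and reaches a local minimum whose law is a finite sum of products of random walk probabilities. Decreasing the step size therefore need not remove the dependence of the trained model on the random seed.

Our theorems do not cover pure sampling noise without an additive component. They also do not cover nongeneric losses with flat directions transverse to a kink, where diffusive time scales can enter.

## References

- Bafico, R., Baldi, P. (1982). Small random perturbations of Peano phenomena. *Stochastics* 6.
- Benaïm, M., Hofbauer, J., Sorin, S. (2005). Stochastic approximations and differential inclusions. *SIAM J. Control Optim.* 44.
- Bianchi, P., Hachem, W., Schechtman, S. (2022). Convergence of constant step stochastic gradient descent for non-smooth non-convex functions. *Set-Valued Var. Anal.* 30.
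- Bianchi, P., Hachem, W., Schechtman, S. (2024). Stochastic subgradient descent escapes active strict saddles on weakly convex functions. *Math. Oper. Res.* 49.
- Bolte, J., Daniilidis, A., Lewis, A., Shiota, M. (2007). Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18.
- Borkar, V. S. (2026). Stochastic gradient descent with discontinuity across a manifold. arXiv:2608.07618.
- Davis, D., Drusvyatskiy, D., Jiang, L. (2026). Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. *Found. Comput. Math.* 26.
- Davis, D., Drusvyatskiy, D., Kakade, S., Lee, J. D. (2020). Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20.
- Delarue, F., Maurelli, M. (2019). Zero noise limit for multidimensional SDEs driven by a pointy gradient. arXiv:1909.08702.
- Dudukalov, D., Logachov, A., Lotov, V., Prasolov, T., Prokopenko, E., Tarasenko, A. (2025). Convergence, sticking and escape: stochastic dynamics near critical points in SGD. arXiv:2505.18535.
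- Fayolle, G., Malyshev, V. A., Menshikov, M. V. (1995). *Topics in the Constructive Theory of Countable Markov Chains.* Cambridge University Press.
- Griewank, A., Walther, A. (2016). First- and second-order optimality conditions for piecewise smooth objective functions. *Optim. Methods Softw.* 31.
- Jourdain, B., Reygner, J. (2014). The small noise limit of order-based diffusion processes. *Electron. J. Probab.* 19.
- Kemperman, J. H. B. (1974). The oscillating random walk. *Stochastic Process. Appl.* 2.
- Kulik, A., Pilipenko, A. (2020). On regularization by a small noise of multidimensional ODEs with non-Lipschitz coefficients. arXiv:2007.10911.
- Li, S., Hu, J. (2026). Stochastic subgradient descent at sharply repulsive points: a bounded noise counterexample and Gaussian noise avoidance. arXiv:2610.07777.
- Malyshev, V. A. (1993). Networks and dynamical systems. *Adv. Appl. Probab.* 25.
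- Pilipenko, A., Proske, F. N. (2015). On a selection problem for small noise perturbation in multidimensional case. arXiv:1510.00966.
- Pilipenko, A., Proske, F. N. (2021). Small noise perturbations in multidimensional case. arXiv:2106.09935.
- Weiss, G. S. (1999). A homogeneity improvement approach to the obstacle problem. *Invent. Math.* 138.

## A. Technical Results and Proofs

Throughout this appendix, [A] and [H] hold, and either $f$ is coercive or all $f_i$ are globally Lipschitz. The results therefore apply to the functions $g_p^i$ as well. Unspecified constants are positive and may change from line to line.

Fix $p$, and drop it from the notation $\Phi_p,N_p,g_p^i,g_p$. For a stratum $\tau$ near $p$, extend $\Phi$ analytically from a full-dimensional cone whose closure contains $C_\tau$. Let $\phi_\tau$ be the local inverse of this extension, and put $\hat\tau=\phi_\tau^{-1}(\operatorname{span}C_\tau)$. The function $f|_\tau$ extends analytically to the manifold $\hat\tau$. If $\sigma\subset\overline\tau$, then $\hat\sigma\subset\hat\tau$ and $\phi_\tau=\phi_\sigma$ on $\hat\sigma$. Moreover,
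$$\nabla_\sigma f\text{ is the orthogonal projection of }\nabla_\tau f\text{ onto the tangent space of }\hat\sigma. \tag{5}$$

The cones $C=C_\tau\cap N$ form a fan in $N$. We call its lower-dimensional cones *walls*. Let $a_C=\Pi\nabla_\tau f(p)$ be the gradient of $g|_C$. By (5), $p$ is nondegenerate exactly when $a_C\ne a_D$ for every cone $D$ and every proper face $C$ of $D$.

Let $\operatorname{St}(C)$ be the union of the cones whose closures contain $C$. This is an open set. Let $\Pi_C$ project $N$ onto the orthogonal complement of $\operatorname{span}C$. Then
$$g(z)=\langle a_C,z\rangle+g_C(\Pi_Cz),\qquad z\in\operatorname{St}(C), \tag{6}$$
where $g_C$ is piecewise linear on the projected fan. The same decomposition holds for each $g^i$. The values of $g_C$ at the unit vectors of its rays are the slopes $\kappa_{\tau\tau'}(p)$.

By (6), a vector $v\in C$ is an outlet if and only if $v=-a_C$ and $g_C\geqslant0$. At a nondegenerate point, the latter condition means that $g_C>0$ off the origin.

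### A.1. Trajectories

**Lemma A.1.** *Along a sequence $\varepsilon\to0$, let $x_k=x_{k-1}-\varepsilon\nabla f(x_{k-1})+\varepsilon\zeta_k$, with any adjacent gradient allowed at each step. Suppose that $x_0$ stays bounded and that $\varepsilon\max_{k\leqslant K/\varepsilon+1}|\zeta_1+\dots+\zeta_k|\to0$. Then a subsequence of the interpolated paths converges uniformly on $[0,K]$ to a trajectory. Along every trajectory, $\frac d{dt}f(\gamma)=-|\dot\gamma|^2$ almost everywhere.*

*Proof.* Stop the paths when they leave a large ball. By the Arzelà–Ascoli theorem, a subsequence converges to a Lipschitz curve $\gamma$. At a differentiability time before the exit, $-\dot\gamma$ lies in the convex hull of the adjacent gradients. By (5), its tangential projection is $\nabla_{\sigma(\gamma)}f$.

All but countably many $t$ are accumulation points of $\{s:\gamma(s)\in\sigma(\gamma(t))\}$. At those times $\dot\gamma$ is tangent to the stratum. This proves that $\gamma$ is a trajectory, and the same observation gives the formula for $\frac d{dt}f(\gamma)$. By coercivity, or by the global Lipschitz bound, $\gamma$ does not reach the boundary of a sufficiently large ball. ∎

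For SGD we have $\zeta_k=\xi_k+\nabla f(x_{k-1})-\nabla f_{i_k}(x_{k-1})$. The first term obeys the law of large numbers. The rest is a martingale difference, bounded until the exit from any ball. Hence, if $x_0^\varepsilon$ converges, the laws of $X^\varepsilon$ are tight as $\varepsilon\downarrow0$, and every limit law is supported on trajectories. We call a process with such a law a *limit process*.

**Lemma A.2.** *On a compact time interval, a trajectory changes stratum only finitely many times.*

*Proof.* Time reversal turns trajectories of $f$ into trajectories of $-f$, and the argument below is local. So it suffices to show that a trajectory with $\gamma(0)=p$ lies in one stratum for small $t>0$.

Let $\mathcal T$ be the set of strata in which $\gamma$ spends positive time in every interval $(0,t)$. For almost all small $t$, the stratum $\tau=\tau(t)$ of $\gamma(t)$ belongs to $\mathcal T$. Define $\sigma$ by
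$$\overline{C_\sigma}=\bigcap_{\tau\in\mathcal T}\overline{C_\tau}.$$
Let $y$ solve $\dot y=-\nabla_\sigma f(y)$ in $\hat\sigma$, with $y(0)=p$. Put $\Delta=\gamma-y$ and $b_\tau(t)=\nabla_\tau f(y(t))+\dot y(t)$. The functions $b_\tau$ are analytic and normal to $\hat\sigma$, and
$$\dot\Delta=-b_\tau+O(|\Delta|).$$

Suppose first that $b_\tau\equiv0$ for all $\tau\in\mathcal T$. Then $\gamma=y$ by Gronwall's inequality. A relatively open cone does not meet the span of a proper face, so $\mathcal T=\{\sigma\}$. By analyticity, each facet inequality of $C_\sigma$ is strict along $\Phi^{-1}(\gamma(t))$ for small $t>0$. This is the required conclusion.

It remains to exclude the other case. In that case there is $k\geqslant0$ such that $b_\tau=t^k\beta_\tau+O(t^{k+1})$ for $\tau\in\mathcal T$, where not all $\beta_\tau$ vanish and $\beta_\tau\perp C_\sigma$. The function $w=\Delta/t^{k+1}$ is bounded, and
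$$t\dot w=-\beta_\tau-(k+1)w+O(t).$$

By (5), the linear forms $\langle\beta_\tau,\cdot\rangle$ agree on common faces. So they define a continuous function $\ell$ on $\bigcup_{\mathcal T}\overline{C_\tau}$. The function $\Gamma(t)=\ell(\Phi^{-1}\gamma(t))$ is Lipschitz, and it equals $\langle\beta_\tau,\phi_\tau(\gamma)-\phi_\tau(y)\rangle$ when $\gamma\in\tau$. Since $D\phi_\tau=I+O(t)$ along both curves, almost everywhere
$$\Gamma=t^{k+1}\big(\langle\beta_\tau,w\rangle+O(t)\big),\qquad\dot\Gamma=-t^k|\beta_\tau|\big(|\beta_\tau|+O(t)\big). \tag{7}$$
Therefore the bounded function $E=\Gamma/t^{k+1}+\frac{k+1}2|w|^2$ satisfies
$$t\dot E=-|\beta_\tau+(k+1)w|^2+O(t).$$
It follows that $\int_0|\beta_{\tau(t)}+(k+1)w|^2\,dt/t<\infty$. As $w$ is Lipschitz in $\ln t$, its distance to the finite set $\{-\beta_\tau/(k+1)\}$ tends to zero. Hence $w$ has a limit $w^*\perp C_\sigma$ as $t\downarrow0$.

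By (7) and the definition of $\mathcal T$, we have $\Gamma(t)<0$ for small $t>0$. Since $\Gamma$ vanishes on strata with $\beta_\tau=0$, we get $\beta_{\tau(t)}\neq0$ almost everywhere. Then (7) gives $\Gamma\leqslant-ct^{k+1}$, so $w^*\ne0$.

Finally, for each $\tau\in\mathcal T$, the vector $w^*$ is a limit of $(\phi_\tau(\gamma)-\phi_\tau(y))/t^{k+1}$ along times with $\gamma\in\tau$. Thus $w^*\in\overline{C_\tau}+\operatorname{span}C_\sigma$. For $z\in C_\sigma$ and small $s>0$, the point $z+sw^*$ then lies in every $\overline{C_\tau}$, and hence in $\overline{C_\sigma}$. This contradicts $0\ne w^*\perp C_\sigma$. ∎

**Lemma A.3.** *Consider the trajectories from $p$ for small $t>0$.*

1. *If $p$ is stable, the only trajectory is the gradient flow of $\sigma(p)$.*
2. *If $p$ is nondegenerate, each outlet is the initial normal velocity of exactly one trajectory, which runs through stable points. Every other trajectory runs through unstable points of one stratum.*
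3. *At a release point there are two trajectories. One runs through stable points of $\tau$, and the other through unstable points of $\sigma$.*

*Proof.* By Lemma A.2, a trajectory lies in one stratum $\tau'$. It therefore coincides with the gradient flow $y_{\tau'}$ of $\hat\tau'$ from $p$. Put $C=C_{\tau'}\cap N$. The initial normal velocity is $v=-a_C\in\overline C$, and $g(v)=-|a_C|^2$.

If $g\geqslant0$, this forces $g=0$ on $C$, which proves (1).

In case (3) it gives $\tau'\in\{\sigma,\tau\}$. We have $\kappa_{\sigma\tau}(y_\sigma(t))=-at+O(t^2)$ with $a>0$, so $y_\sigma(t)$ is unstable. Also $y_\tau-y_\sigma=\frac a2t^2n_{\sigma\tau}+O(t^3)$, so $y_\tau$ enters $\tau$. Since $g$ is positive off the closed ray of $\tau$, all slopes $\kappa_{\tau\tau''}(p)$ are positive. Hence $y_\tau(t)$ is stable.

In case (2), $v$ cannot lie in a proper face $C'$ of $C$, because then $a_{C'}=a_C$. Conversely, if $-a_C\in C$, then $y_{\tau'}$ enters $\tau'$. The slopes $\kappa_{\tau'\tau''}$ keep their signs near $p$, and they are all positive exactly when $v$ is an outlet. ∎

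By (1), a trajectory that has entered a segment follows it to its end.

### A.2. Perturbed Runaway Random Walks

For $0\leqslant\delta\leqslant1$, a *$\delta$-walk* is an adapted process in $N$ satisfying
$$Z_n=Z_{n-1}-\nabla g^{i_n}(Z_{n-1})+\Pi\xi_n+r_n,\qquad|r_n|\leqslant\delta(1+|\xi_n|).$$
Here $(i_n,\xi_n)$ is independent of the past, and on a wall the adjacent cone may be chosen as a function of the past. All estimates below are uniform over $\delta$-walks with the stated starting points. They may therefore be applied conditionally at stopping times.

**Lemma A.4.** *Let $\psi=\Pi\circ\Phi^{-1}$. For each $\delta>0$ there is a ball $U$ around $p$ such that, for every $\varepsilon$, the sequence $\psi(x_n^\varepsilon)/\varepsilon$ coincides with a $\delta$-walk until SGD leaves $U$.*

*Proof.* On a ball of radius $r$, the map $\Phi^{-1}-\mathrm{id}$ is $O(r)$-Lipschitz. Also, $\Pi\nabla f_i$ differs by $O(r)$ from the gradient of $g^i$ on the corresponding cone. So $|r_n|\leqslant Cr(1+|\xi_n|)$ while $x^\varepsilon_{n-1},x^\varepsilon_n\in U$. From the exit step onward, continue with $r_n=0$. ∎

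Since the noise has a density, this walk almost surely avoids the walls after its initial time.

**Lemma A.5.** *For every integer $K$ and every $\eta>0$, there are $\delta>0$ and numbers $q(R)\to0$, with $\sum_jq(2^j)<\infty$, having the following property. If a $\delta$-walk has $|Z_0|\leqslant KR$, then with probability at least $1-q(R)$ some trajectory $z$ of $g$ satisfies*
$$|Z_n/R-z(n/R)|\leqslant\eta\quad\text{for all }n\leqslant KR.$$

*Proof.* Arguing by contradiction with Lemma A.1, we find $\eta'>0$ such that the conclusion holds for large $R$ whenever the partial sums of the total noise stay below $3\eta'R$. By Azuma's inequality, the sampling noise exceeds $\eta'R$ with probability at most $Ce^{-cR}$. For small $\delta$, the other two contributions are at most $\eta'R$ each, outside the event
$$A_R=\Big\{\max_{n\leqslant KR}|\xi_1+\dots+\xi_n|>\eta'R\Big\}\cup\Big\{\sum_{n\leqslant KR}|\xi_n|>2KR\,\mathbb E|\xi_1|\Big\}.$$
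The law of large numbers gives $\mathbb P(A_R)\to0$. Shift $A_{2^j}$ to the block of indices $(K2^j,K2^{j+1}]$. The shifted events are independent, and by the strong law only finitely many occur. The second Borel–Cantelli lemma gives $\sum_j\mathbb P(A_{2^j})<\infty$. ∎

We also need an elementary estimate. Let $D_k$ be adapted, with conditional means at most $-c$. Suppose that $|D_k|\leqslant Y_k$, where the $Y_k$ are adapted, identically distributed, integrable and independent of the past. Then
$$\mathbb P\big(D_1+\dots+D_k\leqslant R-ck/2\ \text{ for all }k\big)\to1\quad\text{as }R\to\infty, \tag{8}$$
at a rate depending only on $c$ and the law of $Y_1$. To see this, choose $b$ with $\mathbb E[Y_1;Y_1>b]\leqslant c/8$. Then apply Azuma's inequality to $D_k\mathbf 1_{\{Y_k\leqslant b\}}$ and the strong law to $Y_k\mathbf 1_{\{Y_k>b\}}$.

**Lemma A.6.** *If $g$ has no local minimum outside the origin, there are $m,\delta,c,A>0$ such that every $\delta$-walk with $|Z_0|\geqslant A$ satisfies*
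$$\mathbb E[g(Z_m)-g(Z_0)]\leqslant-c. \tag{9}$$
*If $g$ has no local minimum at all, the constants can be chosen so that (9) holds for every $Z_0$.*

*Proof.* Put
$$\Lambda(g)=\limsup_{n\to\infty,\ \delta\to0}\ \sup\ \frac1n\mathbb E[g(Z_n)-g(Z_0)],$$
where the supremum is over all $\delta$-walks. We prove by induction on $\dim N$ that $\Lambda(g)\leqslant0$, with strict inequality if $g$ has no local minimum. Both claims of the lemma are obtained on the way. The case $N=\{0\}$ is trivial.

Increments are bounded by a constant times $1+|\xi_n|$. So the variables $(g(Z_n)-g(Z_0))/n$ are uniformly integrable, and for some $L$ we have $\max_{k\leqslant n}|Z_k-Z_0|<Ln$ with probability $1-o(1)$. By compactness of the unit sphere, there is $\lambda>0$ such that every ball $B(z,\lambda|z|)$, $z\neq0$, lies in $\operatorname{St}(C)$ for some $C\ne\{0\}$.

If $|Z_0|\geqslant Ln/\lambda$, the walk stays in such a star with probability $1-o(1)$. There, $\Pi_CZ$ is a $\delta$-walk for $g_C$, and the component along $C$ has mean increment $-a_C+O(\delta)$. By (6),
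$$\frac1n\mathbb E[g(Z_n)-g(Z_0)]\leqslant-|a_C|^2+\Lambda(g_C)+o(1). \tag{10}$$
If $|Z_0|<Ln/\lambda$, the left side is at most $o(1)$ by Lemma A.5, because $g$ does not increase along trajectories. Hence $\Lambda(g)\leqslant0$.

Suppose that $g$ has no local minimum outside the origin. By (6), for each $C\ne\{0\}$, either $a_C\ne0$ or $g_C$ has no local minimum. So (10) and the induction hypothesis give (9) outside a ball $B(0,A)$.

Suppose that the origin is not a local minimum either, so that $g(z_0)<0$ for some $z_0$. Apply (8) to the skeleton $Z_{km}$ before it enters $B(0,A)$. This gives $A'$ such that, from $\{g<-A'\}$, the skeleton never enters that ball with probability at least $1/2$.

From inside the ball, on the event $|\xi_1|,\dots,|\xi_{m-1}|,|\xi_m-sz_0|\leqslant1$, we have
$$g(Z_m)\leqslant sg(z_0)+O(\delta s)+O(1).$$
This is below $-A'$ for small $\delta$ and large $s$, and the event has positive probability. So the expected number of visits of the skeleton to the ball is bounded uniformly. Therefore $\mathbb E[g(Z_{km})-g(Z_0)]\leqslant-ck+O(1)$ for all $Z_0$. This gives $\Lambda(g)<0$ and the second claim. ∎

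**Lemma A.7.** *Almost surely, a limit process does not spend a time interval at unstable points of one stratum.*

*Proof.* Let $p$ be unstable. A local minimum of $g$ in a cone $C\ne\{0\}$ would force $a_C=0$, and hence a zero slope. The origin is not a local minimum, because some slope is negative. So (9) holds everywhere.

Take $U$ from Lemma A.4, and fix rationals $s<t$. Apply (8), multiply by $\varepsilon$, and use the portmanteau theorem. Almost surely on the event $X([s,t])\subset U$, a limit process $X$ satisfies
$$g(\psi X(t))\leqslant g(\psi X(s))-\frac{c(t-s)}{2m}.$$
Since $\psi=0$ on $\sigma(p)$, the event $X([s,t])\subset U\cap\sigma(p)$ has probability zero. Countably many such sets $U\cap\sigma(p)$ cover all unstable points. ∎

## B. Leaving a Kink

Let $p$ be nondegenerate. If $p$ is stable, Lemmas A.1 and A.3, applied pathwise with the strong law, give $Z_n/n\to0$ almost surely. This proves Theorem 2.2 in that case. From now on $p$ is unstable, so all outlets are nonzero.

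**Lemma B.1.** *For every small $\eta>0$, there are $\delta,K>0$ and $Q_j\to0$ such that the following hold for all $\delta$-walks.*

1. *Let $v$ be an outlet. Given $Z_{2^j}\in2^jB(v,\eta)$, with probability at least $1-Q_j$ we have $Z_{2^l}\in2^lB(v,\eta)$ for all $l\geqslant j$.*
2. *Let $e$ be an inlet, and let $Z_0\in2^lB(e,\eta)$ with $l\geqslant j$. With probability at least $1-Q_j$, the walk enters $2^jB(e,\eta)$ within $K2^l$ steps, without leaving the star of the ray of $e$.*

*Proof.* Let $C$ be the cone containing $v$ or $e$. Then $g_C>0$ off the origin. In $\operatorname{St}(C)$, a trajectory $z$ of $g$ has velocity component $-a_C$ along $C$, and $y=\Pi_Cz$ satisfies
$$\tfrac12\tfrac d{dt}|y|^2=-g_C(y)\leqslant-c|y|.$$
So $|y|$ decreases at rate at least $c$ until it vanishes.

For small $\eta$, a trajectory from $B(v,5\eta/4)$ therefore stays within $5\eta/4$ of $(1+t)v$. A trajectory from $B(e,5\eta/4)$ joins the ray and passes through $e/2$ before time $1/g(e)$. Until then, its $\eta$-neighborhood stays in the star.

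Apply Lemma A.5 with accuracy $\eta/4$ and $R=2^l$, for large $l$. Except with probability $q(2^l)$, the walk passes from scale $2^l$ to scale $2^{l+1}$ in case (1), and to scale $2^{l-1}$ in case (2). Summing over scales proves the lemma, with $Q_j=\sum_{l\geqslant j}q(2^l)$ for large $j$. ∎

*Proof of Theorem 2.2.* (1) The RRW multiplied by $\varepsilon$ is SGD for $g$. By Lemmas A.3 and A.7, its limit processes are supported on the rays $t\mapsto tv$, where $v$ is an outlet. So the distance from $Z_{2^j}/2^j$ to the set of outlets tends to zero in probability. Lemma B.1(1), with arbitrarily small $\eta$, shows that $Z_{2^j}/2^j$ converges almost surely to an outlet $V$.

The only trajectory from $V$ is the ray. So Lemma A.1, applied pathwise on the blocks $[2^j,2^{j+1}]$, gives $Z_n/n\to V$. By [H], the event $Z_{2^j}\in2^jB(v,\eta)$ has positive probability. Lemma B.1(1) then gives $u_v>0$.

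(2) Write $u=u_v$, let $\nu$ be the law of $\Pi\xi_1$, and put $H(w)=\int u(w+y)\,\nu(dy)$. Since $\nu$ has a density, $H$ is uniformly continuous. It is positive, and
$$u(z)=\frac1M\sum_iH(z-\nabla g^i(z)). \tag{11}$$
In particular, $u$ is bounded away from zero on bounded sets.

We first show that, for every $A$,
$$\omega_A(R):=\sup_{|z|\leqslant A}|u(Re+z)-u(Re)|\to0\quad\text{as }R\to\infty. \tag{12}$$
By (11) and the Arzelà–Ascoli theorem, it suffices to prove that every locally uniform subsequential limit $\tilde H$ of $H(Re+\cdot)$ is constant.

Let $C$ be the ray of $e$, and put $\tilde g^i=(g^i)'(e;\cdot)$. The gradients of $\tilde g^i$ are invariant under translation along $e$. Define $\tilde u$ from $\tilde H$ and $\tilde g^i$ by (11). By bounded convergence, $\tilde H(w)=\int\tilde u(w+y)\,\nu(dy)$. Starting from any $W_0=w$, put
$$\tilde Z_n=W_{n-1}+\Pi\xi_n,\qquad W_n=\tilde Z_n-\nabla\tilde g^{i_{n+1}}(\tilde Z_n).$$
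The interlaced sequence $\tilde H(W_0),\tilde u(\tilde Z_1),\tilde H(W_1),\dots$ is a bounded martingale. Let $Y$ be its limit. Its conditional variances are almost surely summable, so
$$\int|\tilde u(W_n+y)-Y|\,\nu(dy)\to0.$$
Every translate of $\nu$ is absolutely continuous with respect to $\nu$. Hence $\tilde H(W_n+\cdot)\to Y$ pointwise, and also locally uniformly by uniform continuity.

For real $a$, the sequence $\tilde H(W_n+ae)$ is also a bounded martingale. Thus $\tilde H(w+ae)=\mathbb EY=\tilde H(w)$, so $\tilde H$ is invariant along $e$. The process $\Pi_C\tilde Z_n$ is the RRW of $g_C$, which is positive off the origin. By (9) and Foster's criterion, it returns to a fixed ball infinitely often. Along these times, local uniform convergence gives $\tilde H\equiv Y$. This proves (12).

Now fix a small $\eta_0$ in Lemma B.1. On $\operatorname{St}(C)$, the gradients are invariant under translation by $Re$ for $R\geqslant0$. So $Z_n-Re$ is a $0$-walk until it leaves the star. Lemma B.1(2) and the strong Markov property give
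$$|u(z)-u(Re)|\leqslant Q_j+\omega_{2^{j+1}}(R)\qquad\text{for }z\in Re+2^lB(e,\eta_0),\ l\geqslant j.$$
For fixed $R$ and large $l$, this set contains $2^lB(e,\eta_0/2)$. Let $l$, then $R$, then $j$ tend to infinity. We find that $u(Re)$ has a limit $\pi_p(e,v)$, and that
$$\sup_{z\in2^lB(e,\eta_0/2)}|u_v(z)-\pi_p(e,v)|\to0\quad\text{as }l\to\infty. \tag{13}$$
Finally, $u(2^le)\geqslant(1-Q_j)\inf_{2^jB(e,\eta_0)}u$ for $l\geqslant j$, so the limit is positive. ∎

We record one consequence. For $|z|\leqslant A$, the densities of $Z_1$ form a relatively compact subset of $L^1$. Conditioning on $Z_1$ therefore gives, for every $\eta>0$,
$$\sup_{|z|\leqslant A}\mathbb P_z(|Z_n/n-V|\geqslant\eta)\to0. \tag{14}$$

## C. The Small-Step Limit

*Proof of Theorem 2.4(1).* A branch consists of stable points, except at finitely many times, so it is a curve of steepest descent. Conversely, by Lemma A.3, a trajectory can leave the tree only through an interval of unstable points of one stratum. This is impossible for a curve of steepest descent. By Lemma A.7, it almost surely does not happen for a limit process. It remains to find the probabilities.

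**One collision.** Let $x_0^\varepsilon$ converge to an interior point of a segment that collides at time $t_*$ with a point $p$, along the inlet $e$. Up to a time slightly beyond $t_*$, every limit process follows this segment and then one of the attached segments. We claim that the outlet $v$ is taken with probability $\pi_p(e,v)$. We may assume that $p$ is unstable. Since the numbers $\pi_p(e,v)$ sum to one, a lower bound suffices.

Fix $\theta>0$, and choose constants in the following order.

1. Choose $\eta\leqslant\eta_0/2$ so small that $B(v,2\eta)$ misses the rays through $e$ and through the other outlets. Take $\delta,K,Q_j$ from Lemma B.1.
2. By (13), choose $j$ with $Q_j<\theta$ and $u_v>\pi_p(e,v)-\theta$ on $2^jB(e,\eta)$.
3. By (14), choose $j'$ with $Q_{j'}<\theta$ such that, from every point of $2^jB(e,\eta)$, the RRW satisfies $Z_{2^{j'}}\in2^{j'}B(v,\eta/2)$ with probability at least $\pi_p(e,v)-2\theta$.
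4. Decrease $\delta$ so that a $\delta$-walk and the RRW with the same start, initial gradients and noise stay within $\eta/2$ of each other for $2^{j'}$ steps, with probability at least $1-\theta$.

To justify the last choice, note that the noise has a density. So there are $L,a>0$, independent of the start, such that with probability at least $1-\theta$ we have $\sum_{n\leqslant2^{j'}}(1+|\xi_n|)\leqslant L$ and the RRW is at distance more than $a$ from the walls at times $1,\dots,2^{j'}$. If $\delta L<\min(a,\eta/2)$, induction shows that on this event the two walks use the same gradients and differ by at most $\delta L$.

Take $U$ from Lemma A.4, and let $r>0$ be small and fixed. Define $l=l(\varepsilon)$ by $r/2<\varepsilon2^l\leqslant r$, and put
$$n_0=\lfloor t_*/\varepsilon-2^l/g(e)\rfloor.$$
The incoming segment $y$ satisfies $\psi(y(t_*-s))=sg(e)e+O(s^2)$. Hence $\psi(x^\varepsilon_{n_0})/\varepsilon\in2^lB(e,\eta)$ with probability tending to one.

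Consider the $\delta$-walk of Lemma A.4 from time $n_0$, and let $n_1$ be its entrance time into $2^jB(e,\eta)$. Apply Lemma B.1(2), then choices 3 and 4, and then Lemma B.1(1). With probability at least $\pi_p(e,v)-5\theta-o(1)$,
$$n_1\leqslant n_0+K2^l\qquad\text{and}\qquad Z_{n_1+2^l}\in2^lB(v,\eta).$$

All these steps occur at times within $O(r)$ of $t_*$. For small $r$, SGD stays in $U$ during this period with probability tending to one, because every possible limit curve does. So on the event above, up to an error $o(1)$ in probability, $\psi(X^\varepsilon)$ visits $\varepsilon2^lB(v,\eta)$ during this period.

Along the curve with another outlet $v'$, the value of $\psi$ stays within $O(r^2)$ of the rays through $e$ and $v'$. Its distance from $\varepsilon2^lB(v,\eta)$ is thus at least $\eta r/2-O(r^2)>0$. Hence every limit process takes the outlet $v$ with probability at least $\pi_p(e,v)-5\theta$. Letting $\theta\downarrow0$ proves the claim.

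**The initial point.** The same argument, with $n_1=0$ and $Z_0=0$, shows that SGD started at $x$ takes the outlet $v$ with limiting probability $u_v(0)$.

**The whole tree.** We use induction from the leaves, with the following statement. Whenever $x_0^\varepsilon$ converges to an interior point $q$ of a segment, the law of $X^\varepsilon$ converges to the stated product law on the subtree from $q$.

For a resting segment this follows from Lemma A.3(1). For any other segment, stop slightly after its end. The law of the path up to that time converges, by the claim at a collision and by uniqueness of the continuation at a release. The possible limiting positions are interior points of the next segments. The induction hypothesis allows arbitrary starting points converging to them, so the Markov property completes the step. One more application of the Markov property, just after time zero, finishes the proof. ∎

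*Proof of Theorem 2.4(2).* Let $m=\gamma(\infty)\in\sigma$. Split $z=z'+z''$ into its tangent and normal parts at $m$. For small $z$,
$$f(\Phi_m(z))=f(\Phi_m(z'))+g_m(z'')+O(|z||z''|)\geqslant f(m)+c|z'|^2+c|z''|.$$
So $m$ is a strict local minimum.

In a small closed ball around $m$, the speed of a trajectory is bounded below off $\sigma$, and on $\sigma$ it vanishes only at $m$. Let $O_a$ be the part of this ball where $f\leqslant f(m)+a$. For small $a$, there is therefore $K$ such that every trajectory from $O_{2a}$ stays in $O_{2a}$ and lies in $O_a$ at time $K$.

By Lemma A.1, there is $\eta>0$ with the following property for small $\varepsilon$. If the partial sums of $\varepsilon\zeta_k$ stay below $\eta$ during a block of $\lfloor K/\varepsilon\rfloor$ steps, then SGD started in $O_{2a}$ stays in $O_{3a}$ and ends the block in $O_{2a}$. An incomplete last block is handled by padding it with zero noise.

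By (4), with probability tending to one, the additive noise contributes at most $\eta/2$ in every block up to $n_\varepsilon$. The sampling noise, stopped on leaving the ball, exceeds $\eta/2$ with probability at most $Ce^{-c/\varepsilon}$ per block. There are $o(1/\varepsilon)$ blocks. Now apply part (1) at a time when every branch lies in the set $O_a$ of its endpoint, and then let $a\downarrow0$. ∎

## D. Generic Losses and Networks

We use the following form of parametric transversality. Let $F(c,s)$, with $s\in\mathbb R^l$, depend smoothly on $(\varphi_c,s)$. Suppose that its derivatives in $s$ and in the directions of smooth perturbations of the loss together span the tangent space of the target. Let $\Sigma$ be a countable union of submanifolds of codimension greater than $l$. Then, for almost every $c$, the map $F(c,\cdot)$ misses $\Sigma$.

Indeed, in every application below, the derivative is continuous in the $C^2$ norm of the perturbation on a compact set. The span of the $h_j$ is dense in this norm, so locally finitely many coordinates $c_j$ already give a submersion. Freeze the other coordinates. The preimage of $\Sigma$ has dimension less than the number of free coordinates $c_j$, so its projection is null. Fubini's theorem and a countable cover complete the argument.

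*Proof of Theorem 2.5.* Gradients and slopes refer to the perturbed loss, which we still call $f$. A point $q\in\sigma$ is *critical* if $\nabla_\sigma f(q)=0$.

**Step 1: critical points.** Apply transversality to $q\mapsto(q,\nabla\varphi_c(q),\nabla^2\varphi_c(q))$ on each stratum $\sigma$. Criticality imposes $\dim\sigma$ conditions on the tangential part of $\nabla\varphi_c$. A zero slope imposes a further condition on its normal part, and a singular Hessian of $f|_\sigma$ imposes one on $\nabla^2\varphi_c$. So, almost surely, every critical point is nondegenerate and has a nonsingular Hessian on its stratum. Likewise, $x$ is almost surely nondegenerate, and it is not critical unless its stratum is a point.

**Step 2: segments of finite duration.** Fix a finite itinerary of strata, ending with a segment in $\sigma$. There are countably many itineraries. Consider the set of $c$ for which $x$ is nondegenerate and the construction follows this itinerary through collisions and releases.

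Nondegeneracy and the outlet conditions are open. Collisions and releases are transversal zeros, and the entry after a release has a nonzero quadratic term. By the implicit function theorem, this set of $c$ is open, and the last segment $y_c(t)$ depends smoothly on the perturbation.

Suppose that the segment ends at time $t_0<\infty$ at a point $p$, and extend it in $\hat\sigma$. It is not constant, so $\dot y\ne0$ up to and including $t_0$. We claim that
$$F(c,t)=\big(y_c(t),\ \nabla\varphi_c(y_c(t)),\ \nabla^2\varphi_c(y_c(t))\big)$$
satisfies the spanning condition there.

First take a perturbation supported near $y(s)$, where $0<s<t_0$. Since $f$ decreases strictly along the segment, the support can avoid $p$ and all earlier segments. We may prescribe the gradient of this perturbation along the arc in any direction normal to $\dot y$, and concentrate it near time $s$. The linearized flow is invertible and maps $\dot y(s)$ to $\dot y(t_0)$. So these perturbations move $y(t_0)$ in every direction of $\hat\sigma$ modulo $\dot y(t_0)$. The $t$-derivative supplies the remaining direction.

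Next take a quadratic polynomial vanishing at $p$, cut off at distance $r$ from $p$. Its gradient is bounded, so it moves $y(t_0)$ by $O(r)$. Up to $O(r)$, it changes the other two components of $F$ arbitrarily. Letting $r\to0$ proves the claim.

Transversality with $l=1$ now excludes the following endings, each of which has codimension at least two.

1. The point $p$ lies in a stratum of dimension at most $\dim\sigma-2$.
2. The point $p$ lies in $\rho\lessdot\sigma$, and it is either degenerate, or critical with $\dim\rho\geqslant1$. This is one condition on $p$ and at least one on $\nabla\varphi_c$.
3. The point $p$ lies in $\sigma$, and a slope vanishes together with its time derivative. The first equation involves $\langle\nabla\varphi_c,n\rangle$. The second involves $\langle\nabla^2\varphi_c\,n,\dot y\rangle$, with $\dot y\ne0$.
4. The point $p$ lies in $\sigma$, and two slopes $\kappa_{\sigma\tau}$ and $\kappa_{\sigma\tau'}$ vanish.

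Only the last case needs comment. For $q\in\sigma$ near $p$, both slopes are affine in $\nabla\varphi_c(q)$. The first equation defines a connected analytic hypersurface in the variables $(q,\nabla\varphi_c)$. If the second slope vanished identically on it, the distinct unit vectors $n_{\sigma\tau}$ and $n_{\sigma\tau'}$ would be opposite, and the two slopes would sum to zero near $p$. This is impossible, because the segment is stable before $t_0$. So the second equation defines a proper analytic subset of the hypersurface.

By induction along the tree, almost surely every finite segment ends in a collision or a release. Moreover, no segment in a stratum of positive dimension is constant.

**Step 3: the tree is finite.** A trajectory $\gamma$ on $[0,\infty)$ is bounded and Lipschitz, and $\int|\dot\gamma|^2<\infty$. By (5), its speed is bounded below near any noncritical point. So all its limit points are critical. These are isolated by Step 1, and hence $\gamma$ converges to a critical point $q\in\sigma$.

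Near $q$, nondegeneracy bounds the speed below off $\sigma$. Thus $\gamma$ visits $\sigma$ at arbitrarily large times. The function $g_q(\psi(\gamma))$ vanishes on $\sigma$, and almost everywhere off $\sigma$ its derivative is $-|a_C|^2+o(1)<0$. It follows that $\gamma$ eventually stays in $\sigma$.

An infinite branch would change stratum infinitely often. If its total duration were infinite, this would contradict what we have just proved. If it were finite, this would contradict Lemma A.2. Each vertex has finitely many successors, so the tree is finite by König's lemma.

**Step 4: the leaves.** By Step 3, a segment of infinite duration in $\sigma$ converges to a critical point $q\in\sigma$. The slopes $\kappa_{\sigma\tau}(q)$ are nonnegative and nonzero, so $q$ is stable. It remains to exclude a negative eigenvalue of the Hessian of $f|_\sigma$.

We use the stable manifold theorem with parameters. The pairs $(c,q)$ with such an eigenvalue are covered by countably many neighborhoods $\Omega\times O$, in which every forward orbit staying in $O$ lies on a local stable manifold $W_c$. This manifold has positive codimension and depends smoothly on the perturbation.

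Fix an itinerary, such a neighborhood, and an integer $t_0\geqslant1$. Suppose that $y_c(t)\in O$ for all $t\geqslant t_0$. Perturbations supported near $y_c(t_0/2)$ do not move $W_c$ near $y_c(t_0)$, because the relevant forward orbits lie at lower values of $f$. As in Step 2, they move $y_c(t_0)$ in every direction modulo $\dot y_c(t_0)$, which is tangent to $W_c$. Transversality with $l=0$ shows that such $c$ form a null set. ∎

*Proof of Proposition 2.1.* Take as strata the connected components of the sets on which $(\operatorname{sign}z_j)_j$ is constant. If the $z_j$ are affine, take $\Phi_p(z)=p+z$.

In general, fix $s\in\{-1,0,1\}^J$ and put $I=\{j:s_j=0\}$. Run (2) with $(z_j,|z_j|)$ replaced by free inputs $(a_j,w_j)$ for $j\in I$, and with $|z_j|$ replaced by $s_jz_j$ for $j\notin I$. Let $G^s(x,a,w)$ collect the resulting values of $G_j$, $j\in I$. This map is analytic and does not depend on $b_I$. By the theorems of Sard and Fubini, for almost every $b$, the vector $-b_I$ is a regular value of $G^s(\cdot,0,0)$ for all $s$.

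Let $p$ have the sign pattern $s$. Complete $G^s(\cdot,0,0)$ to a coordinate system at $p$ by a linear map $\ell$. The equations
$$G^s(x,a,w)+b_I=a,\qquad\ell(x-p)=a'$$
have a unique local analytic solution $x=\Psi(a,w,a')$.

By induction on $j$, the map $\Theta(a,a')=\Psi(a,(|a_j|)_j,a')$ is the local inverse of $x\mapsto(z_I(x),\ell(x-p))$. So $\Theta$ is bi-Lipschitz and analytic on each closed sign cone of $a$. Its directional derivative $L$ at $0$ is therefore a piecewise linear homeomorphism. Condition [A] holds with $\Phi_p=\Theta\circ L^{-1}$ and with the fan formed by the $L$-images of the sign cones. ∎

*Proof of Corollary 2.6.* (1) It suffices to show that every collision has one outlet. By the preceding proof, at a collision
$$g=\ell+\sum_{j=1}^k\alpha_j|\ell_j|,$$
where $\ell$ is linear and the forms $\ell_j$ are coordinates on $N$. We may assume that the inlet $e$ spans the ray $\{\ell_1=\dots=\ell_{k-1}=0,\ \ell_k>0\}$. The inlet condition gives $\alpha_j>0$ for $j<k$.

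If $\alpha_k\geqslant0$, then $g$ is convex and the outlet is unique. Otherwise $g=\min(g_+,g_-)$, where the convex functions $g_\pm$ are obtained by replacing $|\ell_k|$ with $\pm\ell_k$. An outlet $v$ must minimize $g_\pm+\frac12|\cdot|^2$ for a sign with $g_\pm(v)=g(v)$. Since $g_+=g'(e;\cdot)$, formula (6) shows that the minimizer for $g_+$ is $-g(e)e$. There $g_+>g$, so only the minimizer for $g_-$ can be an outlet.

(2) From near $(-1,0)$, the trajectory joins the valley $\{y=0,\ s<0\}$, where both slopes equal $1$. It then follows $\dot s=2-s$ to the origin.

The fan at the origin has rays through $(-1,0)$, $(-1,\pm1)$ and $(1,0)$. At these vectors $g$ equals $2$, $3$ and $-4$. The gradients on the sectors are $(-2,\pm1)$ and $(-4,\mp1)$, and none is parallel to a bounding ray. So the origin is nondegenerate.

The condition $-a_C\in C$ holds only for the vectors $0$, $(4,0)$ and $(4,\pm1)$. The first two have a negative adjacent slope, so the outlets are $(4,\pm1)$. Their segments are $t\mapsto(1-e^{-t})(4,\pm1)$, and they come to rest at the two minima. Thus the pair is regular, and Theorem 2.4 applies. ∎
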